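# THE OPTIMAL POWER OF THE INITIAL MASS IN A TAIL BOUND FOR THE OCCUPATION MEASURE OF A REVERSIBLE MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

> For a finite irreducible reversible Markov chain started at $x$, the factor $\mu_x^{-1/2}$ in spectral tail bounds for the occupation measure is replaced by an explicit smaller power of $1/\mu_x$, with no loss in the exponent. This power is optimal given a positive bound on the second eigenvalue and the stationary mean. The worst-case large deviation rate from a state of exponentially small mass is determined exactly.

*AMS subject classification.* 60F10, 60J10.

*Key words and phrases.* Markov chain, occupation measure, spectral gap, initial state, reverse Hölder inequality.

**1. Introduction.** Let $x=X_1,X_2,\dots$ be a Markov chain on a finite set $S$, whose transition matrix $\pi$ is irreducible and reversible with respect to the probability $\mu$. Fix a number $\lambda\in(0,1)$ which is at least the second largest eigenvalue $\lambda_2$ of $\pi$. Nothing is assumed about the smallest eigenvalue.

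Write $L_n=n^{-1}\sum_{i=1}^n\delta_{X_i}$ for the occupation measure. Given $f\colon S\to[0,1]$ with mean $m=\mu_f=\int f\,d\mu\in(0,1)$, we want to bound
$$P_x\Big\{\int f\,dL_n-\mu_f\ge\varepsilon\Big\}$$
in terms of $\lambda$, $m$ and the mass $\mu_x$ of the initial state.

The last quantity matters in simulation. The Metropolis algorithm is used when sampling from $\mu$ is hard, so it cannot normally be started in equilibrium. On a space of configurations, $\mu_x$ is typically exponentially small in the dimension. The power of $\mu_x$ in the bound may then decide how long the chain has to run.

Following Gillman (1993), Dinwoodie (1995) proved that, with $\beta=1-\lambda_2$ and $0\le\varepsilon\le(8\beta+16)^{-3}$,
$$P_x\Big\{\int f\,dL_n-\mu_f\ge\varepsilon\Big\}\le\Big(1+\frac{9\varepsilon(\beta+2)}{\sqrt{\mu_x}}\Big)e^{-n\beta\varepsilon^2/2}.\tag{1.1}$$
He traced the factor $\mu_x^{-1/2}$ to a Euclidean estimate used where a uniform one is needed. The same factor occurs in Lezaud (1998). León and Perron (2004) found the best exponent for the stationary chain. It is the rate function of a two-state chain, and it is at least $2\varepsilon^2(1-\lambda)/(1+\lambda)$.

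Other initial laws are usually handled by Hölder's inequality, as in Fan, Jiang and Sun (2021), Kachaiev (2026) and Zhu (2026). This gives a factor $\mu_x^{-1/q}$, but it divides the exponent by $q$. One may also set aside an initial stretch of the trajectory, as in Paulin (2015). The spectral form of that argument needs a bound on the smallest eigenvalue, and we shall see that it does not give the best power. Moulos and Anantharam (2019) obtain the exact rate of a given chain from any starting point, with a constant that depends on finer information about $\pi$.

Our main inequality, Theorem 3.1, keeps the León–Perron exponent and has a factor $\mu_x^{-\kappa}$ with an explicit $\kappa<1/2$. One consequence of the method (Corollary 3.2) is that, for $0<\varepsilon\le1/2$,
$$P_x\Big\{\int f\,dL_n-\mu_f\ge\varepsilon\Big\}\le A\,\mu_x^{-3\varepsilon/4}\exp\Big(-2\,\frac{1-\lambda}{1+\lambda}\,n\varepsilon^2\Big),\tag{1.2}$$
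where $A\le26/\lambda^2$, and $A\to1$ as $\varepsilon\to0$ with $\lambda$ fixed. If $\mu_x=2^{-1000}$ and $\varepsilon=0.01$, the initial state costs $2^{7.5}$ in (1.2), whereas $\mu_x^{-1/2}=2^{500}$.

Theorem 4.1 shows that the power in Theorem 3.1 cannot be lowered. More generally, Theorem 3.1 gives the exact worst-case exponential rate when $\log(1/\mu_x)$ is allowed to be any fixed positive multiple of $n$.

**2. Powers of the tilted matrix.** Inner products and norms are taken with respect to $\mu$, and $\mu(u)=\int u\,d\mu$. The assumption $\lambda_2\le\lambda$ says that
$$\langle u,\pi u\rangle\le\lambda\|u\|_2^2+(1-\lambda)\mu(u)^2\tag{2.1}$$
for all $u$. Define $\alpha>0$ by $\cosh\alpha=1/\lambda$, and put
$$\theta(\kappa)=\lambda\cosh\big((1-2\kappa)\alpha\big),\qquad 0\le\kappa\le\tfrac12 .\tag{2.2}$$
This function decreases strictly from $1$ to $\lambda$. Since $z\mapsto\log\cosh\sqrt z$ is concave and vanishes at $0$,
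$$\cosh(s\alpha)\ge\lambda^{-s^2},\qquad0\le s\le1.\tag{2.3}$$
In particular $\theta(\kappa)\ge\lambda^{4\kappa(1-\kappa)}$.

The first lemma is a reverse Hölder inequality for subsolutions. It is in the spirit of the decay estimates of Agmon (1982), Li and Wang (2001) and Hua and Lu (2020), with mass in place of distance. Its first step is a truncated variant of the Stroock–Varopoulos inequality [see Varopoulos (1985)]. Its last step is a doubling iteration of the kind used by Aida and Stroock (1994).

LEMMA 2.1. *Let $0<\kappa<1/2$, and let $u>0$ satisfy $\pi u\ge\theta(\kappa)u$. Then for every $y>0$,*
$$y\,\mu\{u\ge y\}^{\kappa}\le B\|u\|_2,\qquad B=\frac{(2\kappa)^{-2\kappa}\lambda^{-\kappa}}{1-2\kappa}\,B_0,$$
*where $B_0=1$ if $\kappa\ge1/4$, and $B_0=\kappa^{-2\kappa}(4\kappa)^{-4\kappa}\lambda^{2\kappa\log_2(2\kappa)}$ if $\kappa<1/4$.*

PROOF. Write $\theta=\theta(\kappa)$, $p=1/\kappa$ and $\xi=1-2\kappa$.

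*Step 1: a two-point inequality.* Let
$$c_1=\frac{\xi\sinh(\xi\alpha)}{\sinh\alpha},\qquad c_2=\cosh(\xi\alpha)-c_1\cosh\alpha .$$
Both are positive, because $\xi\tanh(\xi\alpha)<\tanh\alpha$. Also $c_1+c_2\le\cosh(\xi\alpha)$ and $\tanh(\xi\alpha)\ge\xi\tanh\alpha$. Hence
$$c_1+\lambda c_2=\theta,\qquad \frac{c_1+c_2}{c_1}\le\frac{\sinh\alpha}{\xi\tanh(\xi\alpha)}\le\frac1{\lambda\xi^2}.\tag{2.4}$$
The ratio $\sinh(\xi z)/\sinh z$ decreases for $z>0$. So the even function $\cosh(\xi z)-c_1\cosh z$ increases on $[0,\alpha]$ and decreases afterwards, and its maximum is $c_2$. Taking $z=0$ gives $c_1+c_2\ge1$. Taking $z=(p/2)\log(a/b)$ and multiplying by $2(ab)^{p/2}$ gives
$$a^{p-1}b+ab^{p-1}\le c_1(a^p+b^p)+2c_2(ab)^{p/2},\qquad a,b>0.\tag{2.5}$$

Now set $G(a)=\min(a^{p/2},a)$, $\Psi(a)=G(a)^2/a$ and $V(a)=(a-1)_+$. We claim that
$$\Psi(a)b+\Psi(b)a+c_1\big(V(a)-V(b)\big)^2\le c_1\big(G(a)^2+G(b)^2\big)+2c_2G(a)G(b).\tag{2.6}$$
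For $a,b\le1$ this is (2.5). For $a,b\ge1$ it reduces to $c_1+c_2\ge1$. For $b\le1\le a$, the left side minus the right side equals
$$a\big(b+b^{p-1}-2c_1-2c_2b^{p/2}\big)+c_1(1-b^p).$$
This expression is affine in $a$, nonnegative at $a=0$, and nonpositive at $a=1$ by (2.5). It is therefore nonpositive for $a\ge1$. By symmetry, (2.6) is proved.

*Step 2: a bound in terms of $\|u\|_{p/2}$.* Write $G,\Psi,V$ also for the compositions with $u$. Put $a=u_i$ and $b=u_j$ in (2.6), and sum against the symmetric weights $\mu_i\pi_{ij}/2$. With (2.1) and (2.4), this yields
$$\begin{aligned}\langle\Psi,\pi u\rangle+c_1\langle V,(I-\pi)V\rangle&\le c_1\|G\|_2^2+c_2\langle G,\pi G\rangle\\&\le\theta\|G\|_2^2+c_2(1-\lambda)\mu(G)^2.\end{aligned}$$
By hypothesis $\langle\Psi,\pi u\rangle\ge\theta\|G\|_2^2$, so these two terms may be dropped. Applying (2.1) to $V$, we obtain
$$c_1\big(\|V\|_2^2-\mu(V)^2\big)\le c_2\,\mu(G)^2.$$
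Since $0\le V\le G\le u^{p/2}$, (2.4) gives $\|V\|_2^2\le\|u\|_{p/2}^p/(\lambda\xi^2)$. The hypothesis also holds for $u/s$, so
$$s^{p-2}\,\|(u-s)_+\|_2^2\le\frac{\|u\|_{p/2}^p}{\lambda\xi^2},\qquad s>0.$$
Take $s=\xi y$. On $\{u\ge y\}$ we have $u-s\ge2\kappa y$, and therefore
$$y\,\mu\{u\ge y\}^\kappa\le(2\kappa)^{-2\kappa}\lambda^{-\kappa}\xi^{-1}\|u\|_{p/2}.\tag{2.7}$$
If $\kappa\ge1/4$, then $p/2\le2$ and the lemma follows.

*Step 3: from $\|u\|_{p/2}$ to $\|u\|_2$.* Let $\kappa<1/4$ and $2<q\le p/2$. Put $N=\mu(u^q)$ and $W=\langle u^{q/2},\pi u^{q/2}\rangle$. Hölder's inequality gives
$$\theta N\le\sum_{i,j}\mu_i\pi_{ij}u_i^{q-1}u_j\le N^{1-2/q}W^{2/q}.$$
Thus $W\ge\theta^{q/2}N\ge\lambda^\eta N$, where $\eta=2q\kappa(1-\kappa)<1$. By (2.1),
$$(\lambda^\eta-\lambda)N\le(1-\lambda)\mu(u^{q/2})^2.$$
Since $1-\lambda^{1-\eta}\ge(1-\eta)(1-\lambda)$ and $\eta/q\le2\kappa$, it follows that
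$$\|u\|_q\le\lambda^{-2\kappa}(1-\eta)^{-1/q}\|u\|_{q/2}.$$

Apply this with $q=p2^{-j}$ for $j=1,\dots,k$, where $k$ is the last index with $p2^{-k}>2$. Then $k<\log_2(1/(2\kappa))$. For $j=1$ the factor $(1-\eta)^{-1/q}$ equals $\kappa^{-2\kappa}$. For $j\ge2$ it is at most $(1-2^{1-j})^{-2^j\kappa}\le16^\kappa$. Hence
$$\|u\|_{p/2}\le\kappa^{-2\kappa}16^{\kappa(k-1)}\lambda^{-2\kappa k}\|u\|_2\le B_0\|u\|_2 .$$
Together with (2.7), this proves the lemma. $\square$

Let $Z_n=\sum_{i=1}^nf(X_i)$. For $t\ge0$ let $\pi_t(i,j)=e^{tf_i}\pi_{ij}$, and let $r_t\ge1$ be the spectral radius of $\pi_t$. Then $E_xe^{tZ_n}=\pi_t^n\mathbf 1(x)$.

We shall dominate all the normalized powers of $\pi_t$ by a single subsolution. For this we use the maximal inequality of Starr (1966); see Basu, Hermon and Peres (2017) for a short proof and an application to mixing. It states that if $K$ is a stochastic matrix reversible with respect to $\nu$, then
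$$\Big\|\sup_{n\ge0}|K^{2n}w|\Big\|_{L^2(\nu)}\le2\|w\|_{L^2(\nu)}.\tag{2.8}$$

LEMMA 2.2. *Let $t>0$ and $r\ge r_t$, and suppose that $\lambda<re^{-t}<1$. Define $\kappa$ by $\theta(\kappa)=re^{-t}$. Then for all $x\in S$ and $n\ge1$,*
$$E_xe^{tZ_n}\le A\,\mu_x^{-\kappa}r^n,\qquad A=\frac B{\theta(\kappa)}\min\Big\{3,\ 1+\sqrt8\,\frac{e^t-1}{1-\lambda}\Big\}.\tag{2.9}$$
*Furthermore $A\le13/(\lambda^2(1-2\kappa))$, and $A\le26/\lambda^2$ if $\kappa\le3/8$.*

PROOF. Let $\theta=re^{-t}$ and $g_i=(e^{tf_i}/r)^{1/2}$, so that $e^{-t}\le g_i^2\le\theta^{-1}\le e^t$. The matrix $T_0=(g_i\pi_{ij}g_j)$ is similar to $\pi_t/r$ and has spectral radius at most $1$. Replacing $g$ by the constant $\theta^{-1/2}$ would give spectral radius $\theta^{-1}>1$. By continuity there is $\tilde g$ with $g\le\tilde g\le\theta^{-1/2}$ for which $T=(\tilde g_i\pi_{ij}\tilde g_j)$ has spectral radius exactly $1$.

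The matrix $T$ is a self-adjoint contraction of $L^2(\mu)$, so
$$u=\sup_{n\ge0}T^n\mathbf 1$$
is finite. Comparing entries,
$$r^{-n}\pi_t^n\mathbf 1=g\,T_0^{n-1}g\le\theta^{-1}T^{n-1}\mathbf 1\le\theta^{-1}u.\tag{2.10}$$
Moreover $\pi u\ge\theta Tu\ge\theta\sup_{n\ge1}T^n\mathbf 1$, and $\pi u\ge\mathbf 1\ge\theta\mathbf 1$. Hence $\pi u\ge\theta u$, and Lemma 2.1 applies to $u$.

To estimate $\|u\|_2$, let $\varphi>0$ satisfy $T\varphi=\varphi$ and $\|\varphi\|_2=1$. Write $\mathbf 1=\mu(\varphi)\varphi+w$. Then
$$\|w\|_2^2=1-\mu(\varphi)^2=\|\varphi-\mu(\varphi)\|_2^2.$$
Since $|\tilde g_i\tilde g_j-1|\le e^t-1$,
$$(1-\lambda)\|w\|_2\le\|(I-\pi)\varphi\|_2=\|(T-\pi)\varphi\|_2\le e^t-1 .$$
The matrix $K_{ij}=T_{ij}\varphi_j/\varphi_i$ is stochastic and reversible with respect to $\varphi^2\mu$, and $T^nw=\varphi K^n(w/\varphi)$. Apply (2.8) to $w/\varphi$ and to $(Tw)/\varphi$, and add the squares. This gives $\|\sup_n|T^nw|\|_2\le\sqrt8\|w\|_2$. Thus
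$$\|u\|_2\le\mu(\varphi)+\sqrt8\|w\|_2\le\min\Big\{3,\ 1+\sqrt8\,\frac{e^t-1}{1-\lambda}\Big\},$$
where the bound $3$ comes from the Cauchy–Schwarz inequality. Now (2.9) follows from (2.10) and Lemma 2.1 with $y=u_x$.

For the numerical bounds, we use $\theta>\lambda$ and $z\log_2(1/z)<0.54$. These show that $\theta^{-1}$ and the powers of $\lambda$ in $B$ together contribute at most $\lambda^{-2}$. Next, $z^{-z}\le e^{1/e}$, and $\kappa^{-2\kappa}\le2$ for $\kappa<1/4$. So $\lambda^2(1-2\kappa)A$ is at most $6e^{2/e}<13$ when $\kappa<1/4$, and at most $3e^{1/e}<4.4$ otherwise. Both assertions follow. $\square$

It remains to recall the known bound on $r_t$. Let $Q$ be the stochastic matrix on $\{0,1\}$ given by
$$Q=\lambda I+(1-\lambda)\begin{pmatrix}1-m&m\\1-m&m\end{pmatrix},$$
and let $R_t$ be the spectral radius of $\operatorname{diag}(1,e^t)Q$. Explicitly, $R_t$ is the larger root of
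$$R^2-\big[\lambda(1+e^t)+(1-\lambda)(1-m+me^t)\big]R+\lambda e^t=0.$$

LEMMA 2.3 [León and Perron (2004)]. *For $t>0$ we have $\lambda<R_te^{-t}<1$ and*
$$r_t\le R_t\le\exp\Big(tm+\frac{1+\lambda}{1-\lambda}\,\frac{t^2}8\Big).\tag{2.11}$$

PROOF. The second inequality in (2.11) concerns only a $2\times2$ matrix, and we quote it. It is also displayed as (4.4) in the arXiv version of Fan, Jiang and Sun (2021).

For the rest we give a short argument, as in Kachaiev (2026). The equations for the positive eigenvector of $\operatorname{diag}(1,e^t)Q$ show that $R_te^{-t}>\lambda$ and
$$(1-\lambda)\Big[\frac{1-m}{R_t-\lambda}+\frac m{R_te^{-t}-\lambda}\Big]=1 .$$
This forces $R_t<e^t$. Put $D=R_te^{-tf}-\lambda>0$. The function $s\mapsto1/(R_te^{-ts}-\lambda)$ is convex on $[0,1]$, so $(1-\lambda)\mu(1/D)\le1$. By the Cauchy–Schwarz inequality, $(1-\lambda)\mu(u)^2\le\mu(Du^2)$ for all $u$. Then (2.1) gives $\langle u,\pi u\rangle\le R_t\,\mu(e^{-tf}u^2)$. Taking for $u$ the positive eigenvector of $\pi_t$ gives $r_t\le R_t$. $\square$

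**3. The inequality from a fixed state.** For $t\ge0$, define $\kappa_t\in[0,1/2)$ by $\theta(\kappa_t)=R_te^{-t}$. That is,
$$\kappa_t=\frac12\Big(1-\frac{\operatorname{arccosh}(R_te^{-t}/\lambda)}{\operatorname{arccosh}(1/\lambda)}\Big).$$
The function $\log R_t$ is analytic and convex, its derivative at $0$ is $m$, and $\log R_t-t$ is bounded on $[0,\infty)$. Hence $a_t=(\log R_t)'$ increases strictly from $m$ to $1$. For $m<a<1$, the León–Perron exponent
$$I(a)=\sup_{t\ge0}\{ta-\log R_t\}$$
is therefore attained at a single point $t(a)>0$. All these quantities depend on the chain and on $f$ only through $\lambda$ and $m$.

THEOREM 3.1. *Let $\pi$ be finite, irreducible and reversible, with $\lambda_2\le\lambda$ and $0<\lambda<1$. Let $0\le f\le1$ have mean $m\in(0,1)$. For all $x\in S$, $n\ge1$, $\varepsilon>0$ and $t>0$,*
$$P_x\Big\{\int f\,dL_n-\mu_f\ge\varepsilon\Big\}\le A\,\mu_x^{-\kappa_t}\exp\big(-n[t(m+\varepsilon)-\log R_t]\big),\tag{3.1}$$
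*where $A\le13/(\lambda^2(1-2\kappa_t))$ is given by (2.9) with $\kappa=\kappa_t$. In particular, if $m+\varepsilon<1$ and $t=t(m+\varepsilon)$, then*
$$P_x\Big\{\int f\,dL_n-\mu_f\ge\varepsilon\Big\}\le A\,\mu_x^{-\kappa_t}e^{-nI(m+\varepsilon)}.\tag{3.2}$$

PROOF. By Markov's inequality the probability is at most $e^{-nt(m+\varepsilon)}E_xe^{tZ_n}$. Lemma 2.3 allows us to apply Lemma 2.2 with $r=R_t$. $\square$

The next form is easier to compare with (1.1).

COROLLARY 3.2. *Under the same assumptions, for $0<\varepsilon\le1/2$,*
$$P_x\Big\{\int f\,dL_n-\mu_f\ge\varepsilon\Big\}\le A\,\mu_x^{-c_\lambda(1-m)\varepsilon}\exp\Big(-2\,\frac{1-\lambda}{1+\lambda}\,n\varepsilon^2\Big),$$
*where*
$$c_\lambda=\frac{2(1-\lambda)}{(1+\lambda)\,\alpha\tanh\alpha}\le\frac34$$
*and $A\le26/\lambda^2$. As $\varepsilon\to0$, $A=1+O(\varepsilon\log(1/\varepsilon))$, with an implied constant depending only on $\lambda$.*

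PROOF. Let $\tau=\tanh(\alpha/2)$. Then $\tau^2=(1-\lambda)/(1+\lambda)$, $\tanh\alpha=2\tau/(1+\tau^2)$ and $\alpha\ge2\tau(1+\tau^2/3)$. So
$$c_\lambda=\frac{\tau(1+\tau^2)}\alpha\le\frac{1+\tau^2}{2(1+\tau^2/3)}\le\frac34 .$$
We may assume that $\varepsilon\le1-m$, since otherwise the event is empty. Take $t=4\tau^2\varepsilon$, and let $r$ be the right side of (2.11). Then $\log r=t(m+\varepsilon/2)<t$ and $r\ge R_t>\lambda e^t$. Thus Lemma 2.2 applies, with the $\kappa$ for which $\theta(\kappa)=re^{-t}$.

We claim that $\kappa\le\bar\kappa$, where $\bar\kappa=c_\lambda(1-m)\varepsilon\le3/8$. Put $\gamma=2\alpha\bar\kappa=t(1-m)/\tanh\alpha$. By Taylor's formula,
$$\log\theta(\bar\kappa)=-\gamma\tanh\alpha+\gamma^2\int_0^1\frac{s\,ds}{\cosh^2(\alpha-\gamma(1-s))}.$$
Since $\gamma\le\alpha$, we have $\alpha-\gamma(1-s)\ge s\alpha$. By (2.3) and the inequality $\log(1/\lambda)\ge2(1-\lambda)/(1+\lambda)$, the integral is at most
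$$\int_0^1s\lambda^{2s^2}\,ds=\frac{1-\lambda^2}{4\log(1/\lambda)}\le\frac{(1+\lambda)^2}8 .$$
As $\tanh^2\alpha=1-\lambda^2$, we conclude that
$$\log\theta(\bar\kappa)\le-t(1-m)+\frac{1+\lambda}{1-\lambda}\,\frac{t^2}8=\log\theta(\kappa),$$
which proves the claim.

Markov's inequality now bounds the probability by $A\mu_x^{-\bar\kappa}e^{-nt\varepsilon/2}$, as required. The statements about $A$ follow from Lemma 2.2, because $\kappa\le3\varepsilon/4$, $t\le4\varepsilon$ and $\theta(\kappa)\ge e^{-t}$. $\square$

For $\varepsilon\le1/2$, the deviation probability is thus at most $\delta$ as soon as
$$n\ge\frac{1+\lambda}{2(1-\lambda)\varepsilon^2}\log\frac{26}{\lambda^2\delta}+\frac{1-m}{\varepsilon\,\alpha\tanh\alpha}\log\frac1{\mu_x}.$$
In the waiting time obtained from (1.1), the coefficient of $\log(1/\mu_x)$ is of order $\varepsilon^{-2}$.

Two extensions are immediate. First, Lemma 2.2 accepts any upper bound on $r_t$ which lies in $(\lambda e^t,e^t)$. This includes bounds that use the variance of $f$, and $r_t$ itself when it lies in that interval. Second, if the initial law $\nu$ satisfies $\nu\le M\mu$, then $\mu_x^{-\kappa}$ may be replaced by $M^\kappa/(1-\kappa)$ in (2.9). To see this, integrate the bound $\nu\{u\ge y\}\le\min\{1,M(B\|u\|_2/y)^{1/\kappa}\}$ of Lemma 2.1 over $y>0$, and use (2.10).

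**4. The worst-case rate.** Fix $\lambda,m\in(0,1)$, $a\in(m,1)$ and $h>0$. Let $p_n(a,h)$ be the supremum of $P_x\{\int f\,dL_n\ge a\}$ over all finite irreducible reversible chains with $\lambda_2\le\lambda$, all $f$ with $0\le f\le1$ and $\mu_f=m$, and all states with $\mu_x\ge e^{-nh}$.

The chains which attain this supremum on the exponential scale consist of the León–Perron chain with a long biased path attached. For $\lambda=2\sqrt{k-1}/k$, the motion along the path is that of the distance from the root for random walk on the $k$-regular tree. That walk also underlies the analysis of Ramanujan graphs by Lubetzky and Peres (2016).

THEOREM 4.1. *For $\lambda,m\in(0,1)$, $a\in(m,1)$ and $h>0$,*
$$\lim_{n\to\infty}-\frac1n\log p_n(a,h)=J(a,h):=\sup_{t\ge0}\{ta-\log R_t-h\kappa_t\}.\tag{4.1}$$
*If $\kappa<\kappa_{t(a)}$, there is no constant $C$ such that*
$$P_x\Big\{\int f\,dL_n\ge a\Big\}\le C\mu_x^{-\kappa}e^{-nI(a)}\tag{4.2}$$
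*for all these chains and functions, all $x$ and all $n$. Both statements remain true if every eigenvalue other than $1$ is required to lie in $[-\lambda,\lambda]$.*

PROOF. Theorem 3.1 gives $\limsup n^{-1}\log p_n(a,h)\le-J(a,h)$. For the lower bound, assume at first that $h<2\alpha\tanh\alpha$.

*Step 1: the chain.* For large $n$ put
$$\delta=\frac1n,\qquad d=\Big\lfloor\frac{nh-2\log n}{2\alpha}\Big\rfloor,\qquad p=\frac{\lambda e^{\alpha}}2,\qquad q=\frac{\lambda e^{-\alpha}}2 ,$$
so that $p+q=1$. Let
$$N=1+\frac\delta p\sum_{j=1}^de^{-2\alpha(j-1)}=1+O(1/n),\qquad\nu_0=(1-m)N,\qquad\nu_1=1-\nu_0 .$$
The states are $o_0,o_1,1,\dots,d$. The function $f$ is $0$ at $o_0$ and $1$ elsewhere. The nonzero transition probabilities are
$$\pi(o_i,o_k)=\lambda1_{\{i=k\}}+(1-\lambda-\delta)\nu_k,\qquad\pi(o_i,1)=\delta,\qquad\pi(1,o_k)=p\nu_k,$$
$$\pi(j,j-1)=p\quad(2\le j\le d),\qquad\pi(j,j+1)=q\quad(1\le j<d),\qquad\pi(d,d)=q .$$
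This chain is reversible with respect to
$$\mu(o_k)=\frac{\nu_k}N,\qquad\mu(j)=\frac{\delta e^{-2\alpha(j-1)}}{pN},$$
and $\mu_f=m$. We start it at $x=d$, for which $\mu_x\ge ne^{-nh}/N\ge e^{-nh}$.

A function supported on $\{o_0,o_1\}$ with $\nu$-mean zero is an eigenfunction with eigenvalue $\lambda$. The remaining eigenvalues are those of the birth and death matrix $K$ on $\{0,\dots,d\}$ obtained by merging $o_0$ and $o_1$ into a state $0$.

Let $\psi_j=e^{\alpha j}$, and let $K^\circ$ be $K$ with the row and column of $0$ deleted. Since $pe^{-\alpha}+qe^\alpha=\lambda$, we have $K^\circ\psi\le\lambda\psi$. So $K^\circ$ has spectral radius at most $\lambda$. By interlacing, applied after symmetrization, the second eigenvalue of $K$ is at most $\lambda$.

Next let $K'$ be $K$ with the signs of its diagonal entries changed. It is similar to $-K$. For large $n$ we have $K'\psi\le\lambda\psi$, and adding the identity to $K'$ gives a nonnegative matrix. So the eigenvalues of $K'$ are at most $\lambda$. All eigenvalues of $\pi$ other than $1$ therefore lie in $[-\lambda,\lambda]$.

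*Step 2: its exponential moments.* Put $v_t=\tanh((1-2\kappa_t)\alpha)$. Differentiating $\log\theta(\kappa_t)=\log R_t-t$ gives
$$\kappa_t'=\frac{1-a_t}{2\alpha v_t}>0 .$$
Thus $v_t$ decreases from $v_0=\tanh\alpha$, and $U=\{t>0:2\alpha v_t>h\}$ is a nonempty interval $(0,t^*)$, possibly unbounded. We claim that
$$\frac1n\log E_xe^{tZ_n}\longrightarrow\Lambda(t):=\log R_t+h\kappa_t,\qquad t\in U.\tag{4.3}$$
The upper bound follows from Lemmas 2.2 and 2.3.

For the lower bound fix $t\in U$, and write $\theta=R_te^{-t}$ and $\gamma=2\alpha\kappa_t$. Let $H$ be the number of steps needed to reach $\{o_0,o_1\}$. The first $H$ values of $f$ along the trajectory equal $1$. The entrance law is $\nu=(1-m,m)+O(1/n)$, and $\pi(o_i,o_k)\ge(1-O(1/n))Q_{ik}$. Keep only the trajectories that stay in $\{o_0,o_1\}$ after arriving there. The Perron–Frobenius theorem for the fixed positive matrix $\operatorname{diag}(1,e^t)Q$ then gives a constant $c>0$, independent of $n$, with
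$$E_xe^{tZ_n}\ge c\,E_x\big[e^{tH}R_t^{\,n-H};H<n\big]=c\,R_t^n\,E_x\big[\theta^{-H};H<n\big].\tag{4.4}$$

Set $\tilde p=pe^{-\gamma}/\theta$ and $\tilde q=qe^{\gamma}/\theta$. By (2.2), $\tilde p+\tilde q=1$ and $\tilde p-\tilde q=v_t$. Consider the walk on $\mathbb Z$ which starts at $d$ and steps down or up with probabilities $\tilde p$ and $\tilde q$. Take a trajectory that first reaches $0$ at step $H$ and avoids $d+1$. Its probability under $K$ is $\theta^He^{\gamma d}$ times its probability for the new walk.

The new walk avoids $d+1$ forever with probability $1-\tilde q/\tilde p>0$. It reaches $0$ in fewer than $n$ steps with probability tending to $1$, because $d/n\to h/(2\alpha)<v_t$. Hence
$$E_x[\theta^{-H};H<n]\ge e^{\gamma d}\big(1-\tilde q/\tilde p-o(1)\big).$$
Since $\gamma d/n\to h\kappa_t$, this and (4.4) prove (4.3).

*Step 3: its tail.* We use the change of measure from the Gärtner–Ellis theorem [Dembo and Zeitouni (1998)]. By (4.3), $\Lambda$ is convex on $U$. Its derivative is
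$$\Lambda'(t)=a_t+(1-a_t)\frac h{2\alpha v_t}.\tag{4.5}$$
This tends to $1$ as $t\uparrow t^*$, since $2\alpha v_t\to h$ if $t^*<\infty$, and $a_t\to1$ if $t^*=\infty$.

Take $t\in U$ with $\Lambda'(t)>a$, and let $\hat P$ have density proportional to $e^{tZ_n}$ with respect to $P_x$. By Markov's inequality and (4.3) at points on either side of $t$, $Z_n/n\to\Lambda'(t)$ in $\hat P$-probability. For every $\eta>0$,
$$P_x\{Z_n\ge na\}\ge E_xe^{tZ_n}\;e^{-nt(\Lambda'(t)+\eta)}\,\hat P\{a\le Z_n/n\le\Lambda'(t)+\eta\}.$$
It follows that $\liminf n^{-1}\log p_n(a,h)\ge\Lambda(t)-t\Lambda'(t)$.

Let $t$ decrease to $t_0=\inf\{t\in U:\Lambda'(t)>a\}$. Either $t_0=0$ or $\Lambda'(t_0)=a$. In both cases
$$\liminf\frac1n\log p_n(a,h)\ge\Lambda(t_0)-t_0a\ge-J(a,h).$$

Now suppose that $h\ge2\alpha\tanh\alpha$. Choose $h'<2\alpha\tanh\alpha$ with $m+(1-m)h'/(2\alpha\tanh\alpha)>a$, and apply the argument with $h'$ in place of $h$. By (4.5) we have $t_0=0$. Since $p_n(a,h)\ge p_n(a,h')$, we get $\liminf n^{-1}\log p_n(a,h)\ge0\ge-J(a,h)$. This completes the proof of (4.1), for both classes of chains.

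*Step 4: the power.* Suppose that (4.2) holds with some $\kappa<\kappa_{t(a)}$. We may take $\kappa\ge0$. Then (4.1) gives $J(a,h)\ge I(a)-h\kappa$ for every $h>0$.

Choose $\bar\kappa>\kappa$ and a neighborhood of $t(a)$ on which $\kappa_t\ge\bar\kappa$. By strict concavity, there is $\eta>0$ such that $ta-\log R_t\le I(a)-\eta$ outside this neighborhood. Thus $J(a,h)\le I(a)-\min(h\bar\kappa,\eta)$, which is a contradiction for small $h$. $\square$

We can now see what is lost by a spectral burn-in. If all eigenvalues other than $1$ lie in $[-\lambda,\lambda]$, the density of the chain has bounded $L^2$ norm after $\log(1/\mu_x)/(2\log(1/\lambda))$ steps. Bounding $f$ by $1$ during those steps leads to a version of (3.1) with the power $\hat\kappa$ defined by $\lambda^{2\hat\kappa}=\theta(\kappa_t)$. Since $\log\cosh$ is strictly convex, $\hat\kappa>\kappa_t$ for every $t>0$. As $t\to0$, the ratio $\hat\kappa/\kappa_t$ tends to $\alpha\tanh\alpha/\log\cosh\alpha$, which approaches $2$ as $\lambda\to1$.

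The optimality proved here concerns the power of $\mu_x$ in Theorem 3.1 and the exponential rate. The constant $A$ has not been optimized, and our bound on it deteriorates as $\lambda\to0$ or $\kappa\to1/2$. When $\mu_x$ is not small, the earlier inequalities may have the better constant.
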